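# An Inexact Regularized Proximal Newton-Type Method: Two Counterexamples and a Short Proof of a Corrected Convergence Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhu, Wu and Li proposed an inexact regularized proximal Newton-type method for minimizing a smooth function plus a difference of convex (DC) functions. They assume a Lipschitz gradient, an objective bounded below, and bounded positive semidefinite Hessian approximations. Their main theorem states that the proximal residuals have lower limit zero and that all accumulation points of a bounded run are critical. We show by examples in one variable that both statements are false. After one inequality is added to the unit step test, we obtain stronger conclusions under the same assumptions, from two elementary estimates and one summation. We also prove the original statements for the unchanged method when the smooth term is convex and the convex part of the regularizer is Lipschitz continuous.

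**Key words:** *DC programming, proximal Newton-type method, global convergence, counterexample*

**Mathematics Subject Classification:** *90C26, 90C53, 65K05*

## 1 Introduction

This paper concerns the composite problem

$$\min_{x\in\mathbb{R}^n} F(x):=f(x)+g_1(x)-g_2(x). \tag{1.1}$$

Here $f:\mathbb{R}^n\to\mathbb{R}$ is of class $C^2$ with an $L$-Lipschitz gradient, $L>0$, the function $g_1:\mathbb{R}^n\to(-\infty,+\infty]$ is closed, proper and convex, and $g_2:\mathbb{R}^n\to\mathbb{R}$ is convex. In sparse estimation, $f$ is a loss and $g_1-g_2$ is a nonconvex penalty.

For $g_2=0$, Byrd et al. [2] and Yue et al. [11] analyzed proximal Newton-type methods that stop the inner solver by a residual test. Mordukhovich et al. [8], working with convex $f$, added a rule that skips the line search whenever the residual falls by a fixed factor. Liu et al. [4] treated nonconvex $f$ with a line search at every iteration. For nonzero $g_2$, Liu and Takeda [5] and Nakayama et al. [9] proved convergence with uniformly positive definite model matrices.

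To avoid uniform positive definiteness, Zhu, Wu and Li [12] carried the method of [8] over to (1.1), calling the result IRP. Write $R_k$ for the norm of the proximal residual at the iterate $x_k$. For $F$ bounded below, [12, Theorem 2.5] makes two assertions:

**(A)** $\liminf_{k\to\infty}R_k=0$.

**(B)** If $\{x_k\}$ is bounded, then all its accumulation points are critical points of (1.1).

Our aim is a simple proof of (A) and (B). *The theorem cannot be proved as printed, because both assertions are false.* Either the algorithm or the hypotheses must change, and we give one result of each kind. Our contributions are the following.

1. We add one inequality to the unit step test of IRP. With no further assumption on the problem, we prove that $R_k\to0$ and that every accumulation point is critical, whether or not $\{x_k\}$ is bounded (Theorem 2.3). The proof also covers every run of the unchanged IRP that skips the line search only finitely often.

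2. We prove (A) and (B) for the unchanged IRP when $f$ is convex and $g_1$ is Lipschitz continuous on $\mathbb{R}^n$ (Theorem 2.4). The logistic loss with $g_1=\lambda\|\cdot\|_1$, used in [12, Section 3.1], is of this type.

3. We show that the unchanged IRP can cycle through three noncritical points, even with exact Hessians and exact subproblem solutions. We also show that (B) can fail when $g_1=g_2=0$.

The proof of Theorem 2.3 dispenses with three parts of the argument in [12]: the perturbed optimality inclusion, the estimate based on monotonicity of $\partial g_1$, and the case distinction on how often the line search is skipped. The Lipschitz continuity of the model residual replaces the first two, and a summation replaces the third.

These tools have precedents. The Lipschitz estimate comes from [2, 11], and the descent estimate is the one used in [8, 11, 12]. Summable increases of a merit function appear in the line search of Li and Fukushima [3]. Closest to our correction is the work of Milzarek et al. [7], which builds on [6]. They couple a residual test with a summable bound on the increase of the objective, and they drop that bound under strong convexity and a bounded subgradient condition. Theorems 2.3 and 2.4 follow this pattern in the DC setting.

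Section 2 states the method and proves the two theorems. Section 3 gives the counterexamples, and Section 4 concludes.

## 2 The Algorithm and Its Convergence

We begin with the notion of stationarity and the notation of [12].

**Definition 2.1.** A point $x$ is *critical* for (1.1) if $0\in\nabla f(x)+\partial g_1(x)-\partial g_2(x)$.

Let $\mathrm{Prox}_{g_1}(u)$ be the minimizer of $g_1+\frac12\|\cdot-u\|^2$. We use three textbook facts.

- The map $\mathrm{Prox}_{g_1}$ is nonexpansive, and $p=\mathrm{Prox}_{g_1}(u)$ if and only if $u-p\in\partial g_1(p)$ [1, Theorems 6.39 and 6.42].
- For all $x$ and $s$, one has $f(x+s)\le f(x)+\nabla f(x)^Ts+\frac L2\|s\|^2$ [1, Lemma 5.7].
- The map $\partial g_2$ has a closed graph and is bounded on bounded sets [10, Theorems 24.4 and 24.7].

Given $x_k$ and $\xi_k\in\partial g_2(x_k)$, put

$$\begin{aligned}
\varphi_k(x)&:=f(x)+g_1(x)-g_2(x_k)-\xi_k^T(x-x_k),\\
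\mathcal G_k(x)&:=x-\mathrm{Prox}_{g_1}(x-\nabla f(x)+\xi_k),\qquad R_k:=\|\mathcal G_k(x_k)\|.
\end{aligned}$$

Since $g_2$ is convex, $F\le\varphi_k$, with equality at $x_k$. The model matrix is

$$H_k:=B_k+\alpha_kI,\qquad \alpha_k:=\min\{\bar\alpha,cR_k^{\rho}\},\qquad 0\preceq B_k\preceq MI, \tag{2.1}$$

where $B_k$ is symmetric and $M$ does not depend on $k$. The model and its residual are

$$\begin{aligned}
q_k(x)&:=f(x_k)-g_2(x_k)+(\nabla f(x_k)-\xi_k)^T(x-x_k)+\tfrac12(x-x_k)^TH_k(x-x_k)+g_1(x),\\
r_k(x)&:=x-\mathrm{Prox}_{g_1}\big(x-\nabla f(x_k)+\xi_k-H_k(x-x_k)\big).
\end{aligned}$$

An approximate minimizer $\hat x_k$ of $q_k$ is admissible if

$$\|r_k(\hat x_k)\|\le\nu\min\{1,R_k^{\varrho}\}R_k\quad\text{and}\quad q_k(\hat x_k)\le q_k(x_k). \tag{2.2}$$

**Assumption 2.1.** $\inf F>-\infty$.

---

**Algorithm 1** (IRP, from [12])

Fix $x_0\in\operatorname{dom}g_1$, $\mu\in(0,\frac12)$, $\sigma,\gamma\in(0,1)$, $\nu\in[0,1)$, $\rho\in(0,1]$, $\bar\alpha,c,\varrho>0$ and $C>F(x_0)$. For $k=0,1,\dots$:

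1. Select $\xi_k\in\partial g_2(x_k)$ and a matrix $B_k$ as in (2.1).
2. Build the model $q_k$.
3. Find $\hat x_k$ satisfying (2.2), and put $d_k:=\hat x_k-x_k$.
4. For $k=0$, put $\vartheta_1:=R_0$. For $k\ge1$, test whether
$$\|\mathcal G_k(\hat x_k)\|\le\sigma\vartheta_k\quad\text{and}\quad F(\hat x_k)\le C. \tag{2.3}$$
If so, put $t_k:=1$ and $\vartheta_{k+1}:=\|\mathcal G_k(\hat x_k)\|$, and skip Step 5. If not, put $\vartheta_{k+1}:=\vartheta_k$.
5. Let $t_k$ be the largest $t\in\{1,\gamma,\gamma^2,\dots\}$ with
$$F(x_k+td_k)\le F(x_k)-\mu\alpha_kt\|d_k\|^2. \tag{2.4}$$
6. Put $x_{k+1}:=x_k+t_kd_k$.

---

We have restored a norm that is missing from the definition of $\vartheta_1$ in [12]. If $R_k=0$, then $x_k$ is critical and the method stops, so we consider infinite runs with all $R_k>0$.

The **safeguarded IRP** is Algorithm 1 with one more requirement in the test (2.3):

$$\|d_k\|^2\le\kappa\vartheta_k, \tag{2.5}$$

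where $\kappa>0$ is an arbitrary constant. It needs no additional function or gradient evaluation.

For either method, let $S$ be the set of iterations that skip Step 5. The number $\vartheta_k$ shrinks by at least the factor $\sigma$ at each $k\in S$ and is unchanged otherwise. Hence

$$\sum_{k\in S}\vartheta_k\le\frac{\vartheta_1}{1-\sigma}. \tag{2.6}$$

The analysis needs one lemma.

**Lemma 2.2.** *For every $k$ and every $t\in[0,1]$,*

$$(1-\nu)R_k\le(2+M+\bar\alpha)\|d_k\|, \tag{2.7}$$

$$F(x_k+td_k)\le\varphi_k(x_k+td_k)\le F(x_k)-\frac t2(\alpha_k-Lt)\|d_k\|^2. \tag{2.8}$$

*Proof.* Nonexpansiveness of $\mathrm{Prox}_{g_1}$ makes $r_k$ Lipschitz continuous with constant $2+\|H_k\|\le2+M+\bar\alpha$. Since $\|r_k(x_k)\|=R_k$ and $\|r_k(\hat x_k)\|\le\nu R_k$, we get (2.7).

The quadratic upper bound for $f$ and the convexity of $g_1$ give

$$\varphi_k(x_k+td_k)-F(x_k)\le t\big[(\nabla f(x_k)-\xi_k)^Td_k+g_1(\hat x_k)-g_1(x_k)\big]+\frac L2t^2\|d_k\|^2.$$

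The bracket equals $q_k(\hat x_k)-q_k(x_k)-\frac12d_k^TH_kd_k$, which is at most $-\frac12\alpha_k\|d_k\|^2$ by (2.1) and (2.2). This proves (2.8). □

We can now prove the corrected form of [12, Theorem 2.5].

**Theorem 2.3.** *Under Assumption 2.1, let $\{x_k\}$ be any run of the safeguarded IRP, or a run of the unchanged IRP with $\sum_{k\in S}\|d_k\|^2<\infty$. Then $R_k\to0$, and every accumulation point of $\{x_k\}$ is critical for (1.1).*

*Proof.* Put

$$\tau_k:=\gamma\min\{1,(1-2\mu)\alpha_k/L\},\qquad\Delta_k:=\mu\alpha_k\tau_k\|d_k\|^2.$$

By (2.8), every $t\in(0,\tau_k/\gamma]$ satisfies (2.4). So Step 5 terminates with $t_k\ge\tau_k$ and lowers $F$ by at least $\Delta_k$. For $k\in S$, apply (2.8) with $t=1$ and note that $\mu\tau_k\le\frac12$. Thus, for all $k$,

$$F(x_{k+1})\le F(x_k)-\Delta_k+\varepsilon_k, \tag{2.9}$$

where $\varepsilon_k=\frac L2\|d_k\|^2$ for $k\in S$ and $\varepsilon_k=0$ otherwise.

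We have $\sum\varepsilon_k<\infty$, either by (2.5) and (2.6) or by hypothesis. Summing (2.9) and using $\inf F>-\infty$ gives $\sum\Delta_k<\infty$. Fix $\delta>0$. On the set of indices with $R_k\ge\delta$, the numbers $\alpha_k$, $\tau_k$ and $\|d_k\|$ are bounded away from zero by (2.1) and (2.7), and hence so is $\Delta_k$. That set is therefore finite, which means that $R_k\to0$.

Let $x_k\to\bar x$ along a subsequence. Along a further subsequence, $\xi_k\to\bar\xi\in\partial g_2(\bar x)$. Then $R_k\to0$ yields $\bar x=\mathrm{Prox}_{g_1}(\bar x-\nabla f(\bar x)+\bar\xi)$, that is, $\bar\xi-\nabla f(\bar x)\in\partial g_1(\bar x)$. So $\bar x$ is critical. □

The last two paragraphs of this proof apply to any summable errors $\varepsilon_k$ in (2.9). For convex $f$ and Lipschitz $g_1$, the original test (2.3) already controls these errors.

**Theorem 2.4.** *Under Assumption 2.1, suppose that $f$ is convex and that $g_1$ is $\ell$-Lipschitz on $\mathbb{R}^n$. Then every run of the unchanged IRP satisfies $\liminf_{k\to\infty}R_k=0$. If the run is bounded, then $R_k\to0$ and every accumulation point is critical for (1.1).*

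*Proof.* Keep $\tau_k$ and $\Delta_k$ as above. Fix $k\in S$, and put $w:=\mathcal G_k(\hat x_k)$ and $v:=w-\nabla f(\hat x_k)+\xi_k$. Then $\|w\|\le\vartheta_k$ and $v\in\partial g_1(\hat x_k-w)$, so $\|v\|\le\ell$. For every $y$,

$$g_1(y)\ge g_1(\hat x_k-w)+v^T(y-\hat x_k+w)\ge g_1(\hat x_k)+v^T(y-\hat x_k)-2\ell\|w\|.$$

Adding the gradient inequality at $\hat x_k$ for the smooth convex function $\varphi_k-g_1$ gives

$$\varphi_k(y)\ge\varphi_k(\hat x_k)+w^T(y-\hat x_k)-2\ell\|w\|.$$

Take $y=x_k+\tau_kd_k$. Then $\|y-\hat x_k\|\le\|d_k\|$, and $\varphi_k(y)\le F(x_k)-\Delta_k$ by (2.8). Since $F(x_{k+1})\le\varphi_k(\hat x_k)$, inequality (2.9) holds with

$$\varepsilon_k=\vartheta_k(\|d_k\|+2\ell)\ \text{ for }k\in S,\qquad\varepsilon_k=0\ \text{ otherwise}.$$

If the run is bounded, so are the vectors $d_k=x_{k+1}-x_k$ with $k\in S$. Then $\sum\varepsilon_k<\infty$ by (2.6), and we finish as in Theorem 2.3.

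For an arbitrary run, suppose that $\liminf R_k>0$. By (2.1) and (2.7), there are $a,b>0$ with $\Delta_k\ge a\|d_k\|^2$ and $\|d_k\|\ge b$ for all large $k$. For large $k\in S$, it follows from (2.6) that

$$\frac{\varepsilon_k}{\Delta_k}\le\frac{\vartheta_k(b+2\ell)}{ab^2}\le\frac12.$$

By (2.9), every sufficiently late iteration then lowers $F$ by at least $ab^2/2$. This contradicts Assumption 2.1. □

## 3 Counterexamples

This section shows that (A) and (B) fail for the unchanged IRP. In both examples $n=1$ and $g_1=0$, and all hypotheses of [12, Theorem 2.5] hold. The subproblems are solved exactly, so (2.2) holds for all admissible $\nu$ and $\varrho$, and

$$\mathcal G_k(x)=f'(x)-\xi_k,\qquad R_k=|F'(x_k)|,\qquad\hat x_k=x_k-F'(x_k)/H_k.$$

The critical points are the zeros of $F'$.

### 3.1 Failure of (A) and (B) with a nonzero concave term

The proof of (A) in [12] reads (2.3) as a bound on $\mathcal G_{k+1}(x_{k+1})$. The test bounds $\mathcal G_k(x_{k+1})$, which is formed with the old subgradient $\xi_k$. The two can be far apart.

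Fix any admissible $\mu,\sigma,\gamma,\bar\alpha,c,\rho$. Choose a compactly supported $C^\infty$ function $h$ with the following values.

| $x$ | $0$ | $1$ | $2$ |
|---|---|---|---|
| $h(x)$ | $0$ | $3$ | $2$ |
| $h'(x)$ | $-1$ | $-1$ | $2$ |

To construct $h$, take a polynomial with the required data at each point, multiply it by a smooth cutoff equal to one near that point, and add the three products. The cutoffs are chosen with disjoint compact supports. Put

$$f(x):=\bar\alpha\big(h(x)+\tfrac12x^2\big),\qquad g_2(x):=\tfrac12\bar\alpha x^2.$$

Then $f'$ is Lipschitz continuous and $F=\bar\alpha h$ is bounded. Take $x_0=1$, any $C>F(x_0)$, and $B_k:=\bar\alpha-\alpha_k\in[0,\bar\alpha]$. Then $H_k=\bar\alpha$ and

$$\hat x_k=x_k-h'(x_k),\qquad\mathcal G_k(x)=\bar\alpha\big(h'(x)+x-x_k\big).$$

There are three cases.

- If $x_k=1$, then $\hat x_k=2$ and $F(1)-F(2)=\bar\alpha\ge\mu\alpha_k$. So (2.4) holds with $t=1$, and $x_{k+1}=2$ whatever the outcome of Step 4.
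- If $x_k=2$, then $\hat x_k=0$ and $F(2)-F(0)=2\bar\alpha\ge4\mu\alpha_k$. In the same way, $x_{k+1}=0$.
- If $x_k=0$, then $k\ge1$ and $\hat x_k=1$. Here $\mathcal G_k(1)=\bar\alpha(-1+1-0)=0$ and $F(1)=F(x_0)<C$. So (2.3) holds and $x_{k+1}=1$.

The run is $1,2,0,1,2,0,\dots$. It is bounded, $R_k\ge\bar\alpha$ for every $k$, and none of its accumulation points is critical. Both (A) and (B) fail.

Exact Hessians do not prevent this. We may also prescribe $h''(x)=-\min\{1,c|\bar\alpha h'(x)|^\rho/\bar\alpha\}$ at $x=0,1,2$, and then $B_k=f''(x_k)$ for all $k$.

### 3.2 Failure of (B) without a regularizer

One might try to repair Step 4 by forming its residual with a subgradient at $\hat x_k$, kept as $\xi_{k+1}$ when the step is accepted. Then $R_{k+1}\le\sigma\vartheta_k$ for $k\in S$. This restores (A), by (2.6) if $S$ is infinite and by the proof of Theorem 2.3 if $S$ is finite. By the last paragraph of that proof, a bounded run then has at least one critical accumulation point.

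It does not restore (B). The proof in [12] applies (A) to an arbitrary convergent subsequence, although (A) controls only some subsequence. In the next example $g_2=0$, so the choice of subgradient plays no role.

Let $f(x)=\cos x$ and $g_1=g_2=0$. Take $\rho=\bar\alpha=1$, $c=\frac15$, $C=2$, and any admissible $\mu,\sigma,\gamma$. Define

$$z_{2j}:=\arcsin(\sigma^j/10),\qquad z_{2j+1}:=3\pi/2\qquad(j\ge0).$$

Then $f'(z_{2j})=-\sigma^j/10$, $f'(z_{2j+1})=1$, and $4<|z_{k+1}-z_k|<5$. Start at $x_0=z_0$ and use

$$B_k:=|f'(z_k)|\left(\frac1{|z_{k+1}-z_k|}-\frac15\right)\in[0,1].$$

We show by induction that $x_k=z_k$ and $\vartheta_{2j+1}=\sigma^j/10$. Initially $\vartheta_1=R_0=1/10$. If $x_k=z_k$, then $\alpha_k=R_k/5$ and $H_k=R_k/|z_{k+1}-z_k|$. Since $-f'(z_k)$ has the sign of $z_{k+1}-z_k$, we get $\hat x_k=z_{k+1}$. It remains to check that $t_k=1$.

- Let $k=2j$. For $j\ge1$ the test (2.3) fails, because $|f'(\hat x_k)|=1>\vartheta_k$, and so $\vartheta_{k+1}=\vartheta_k$. For every $j\ge0$, Step 5 accepts $t=1$, because
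$$\mu\alpha_k|d_k|^2\le\tfrac12\cdot\tfrac1{50}\cdot25=\tfrac14<\cos z_{2j}=F(x_k)-F(\hat x_k).$$
- Let $k=2j+1$. Then $|f'(\hat x_k)|=\sigma^{j+1}/10=\sigma\vartheta_k$ and $F(\hat x_k)\le1<C$. So (2.3) holds, $t_k=1$, and $\vartheta_{k+1}=\sigma^{j+1}/10$.

The run is bounded and visits the noncritical point $3\pi/2$ infinitely often. Hence (B) fails. This does not conflict with [8], where $f$ is convex.

## 4 Conclusion

The unit step test of IRP allows the objective to rise by a fixed amount infinitely often, and [12, Theorem 2.5] fails for this reason. Condition (2.5) makes the increases summable. For objectives bounded below, the residuals then tend to zero and all accumulation points are critical, by Lemma 2.2 and one summation. When $f$ is convex and $g_1$ is Lipschitz continuous, assertions (A) and (B) hold without (2.5). We have not determined whether the Lipschitz condition on $g_1$ can be dropped in that case, and we make no claim about convergence rates.
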